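# A Short Proof of the Guarantees for the Closed-Credit Ascending Auction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Su, Mendoza, Tuck, Maheshwari, and Sastry introduced a subgroup ascending auction that reallocates indivisible items in exchange for artificial credits. We give a shorter proof of its guarantees. Assume that marginal values are nonincreasing and that the value of credits is concave and nondecreasing. Under truthful reporting the auction is then individually rational, and it is weakly neutral for nontraders if one of them holds credits. It is Pareto efficient if all demands are met and the value of credits is strictly increasing. For bounded valuations, the expected gain from a misreport is at most a constant times the probability that the misreport moves the price. We describe rationing as a single queue and obtain rationality, efficiency, and the incentive bound by three substitutions into one inequality. The proof does not use price monotonicity of demand, and the efficiency statement holds for any number of subgroups.

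## I. Introduction

We consider the auction of Kim et al. [1] for reallocating resource rights after a loss of capacity. Agents are split into subgroups, each subgroup runs a price clock, and everyone trades at the lowest resulting price.

The main theorem about this auction is [1, Theorem 3]. It gives non-myopic individual rationality (NIR), weak nontrader neutrality (WNN), and, when there is one subgroup and all demands are met, non-myopic Pareto efficiency (NPE). It relies on a market-clearing theorem [1, Theorem 2] and is accompanied by an incentive bound [1, Theorem 4]. We prove all three from the definitions, under the same or weaker hypotheses.

**Difficulties in the existing proof.** Market clearance is derived in [1] from a rule that reported demand must not rise with the price. Showing that truthful agents obey this rule takes an extra condition on the value of credits and an analytic argument with several boundary cases [1, Propositions 2 and 3]. The three comparisons of utility are then made separately:

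- NIR uses a threshold description of demand, a telescoping sum, and two cases.
- Efficiency uses a revealed-preference argument.
- The incentive bound uses an explicit formula for each agent's rationing cap.

**Proposed proof.** Three observations replace these steps.

1. Every clock has already visited the common price. If that price is positive, each clock found enough demand there to fill its subgroup, so monotonicity is unnecessary.
2. Both branches of the allocation rule serve the front of one fixed queue. The bounds on allocations can be read off this queue without computing a cap (Lemma 2).
3. One inequality (Lemma 1) compares an agent's outcome with its endowment, with a proposed Pareto improvement, and with the result of a misreport.

The proof of the theorems is finite and elementary, and it invokes no outside result. For readers who wish to keep the monotonicity rule, we also give a short, independent proof of the characterization in [1, Proposition 2].

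## II. Related Work

**Credit auctions.** The model, the mechanism, and the guarantees are due to Kim et al. [1], whose proof is the only earlier one we know. They note that demands at the common price can be reused from the clock phase. We use that remark to prove clearance. We retain their credit accounting and their division of misreports according to whether the price moves. Their impossibility theorem, an application of Myerson and Satterthwaite [2], is a separate result that we neither use nor reprove.

**Rationing at a fixed price.** Optimal choice under quantity constraints goes back to Drèze [3], and rationing that agents cannot manipulate was studied by Bénassy [4]. The fact that an agent with concave utility wants to get as close to its demand as possible underlies the truthfulness of Lottery-MUDA [5] and of fixed-price multi-unit trade [6]. It also appears in the proof of [1, Theorem 4]. Lemma 1 is a form of this fact that allows for overpayment. The efficiency step, here as in [1], is the argument of the first welfare theorem [7]. Our contribution is the shorter route through these ideas.

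**Monotone demand.** For smooth increasing $J$, the requirement that $zJ'(z)$ be nondecreasing says that relative risk aversion is at most one. This is a familiar condition in the theory of gross substitutes [8, Section 17.F].

## III. Model

### A. Preliminaries

Each guarantee concerns one time block, so we fix a block and omit its index. There are $C\in\mathbb Z_+$ items and a finite set $I$ of agents. Agent $i$ has a credit balance $w_i\ge0$, a scaled endowment $e_i\ge0$, and a limit $N_i\in\mathbb Z_+$ on the items it can use. Write
$$
f_i=\lfloor e_i\rfloor,\qquad W=\sum_i w_i .
$$
As in [1], $\sum_i e_i\le C$ and the baseline quantity is usable, that is, $f_i\le N_i$.

An outcome gives agent $i$ a quantity $x_i$ and a net payment $T_i$. It is *feasible* if $x_i\in\{0,\dots,N_i\}$ and $T_i\le w_i$ for all $i$, and $\sum_i x_i\le C$.

### B. Predicted Non-myopic Value

Agent $i$ values $k$ items and a payment $t\le w_i$ at
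$$
U_i(k,t)=\sum_{\ell=1}^k v_i(\ell)+J_i(w_i-t).
$$
The marginal values $v_i(\ell)$ are nonnegative, and the predicted-value-to-go $J_i:[0,\infty)\to\mathbb R$ is nondecreasing. Our only further standing assumption is the hypothesis of [1, Proposition 1]:

**(A)** Each $v_i$ is nonincreasing and each $J_i$ is concave.

At a price $p\ge0$, a quantity $k\in\{0,\dots,N_i\}$ is *affordable* if $p(k-e_i)\le w_i$. The affordable quantities form an initial segment of $\mathbb Z_+$. An *optimal demand* is an affordable quantity that maximizes
$$
u_i(k)=U_i\bigl(k,\,p(k-e_i)\bigr).
$$

**Lemma 1 (Comparison).** *Assume (A), and let $d$ be an optimal demand of agent $i$ at price $p$. Let $k,x\in\{0,\dots,N_i\}$ and $t\in\mathbb R$ satisfy*
$$
\min\{k,d\}\le x\le d,\qquad p(k-e_i)\le t\le w_i .
$$
*Then $U_i(k,t)\le u_i(x)$. The inequality is strict if $J_i$ is strictly increasing and $t>p(k-e_i)$.*

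*Proof.* By (A), $u_i$ is a concave sequence, so it is nondecreasing up to its maximizer $d$. Since $k$ is affordable,
$$
U_i(k,t)\le u_i(k)\le u_i(\min\{k,d\})\le u_i(x).
$$
The first step uses monotonicity of $J_i$ and is strict in the stated case. The second is an equality if $k\le d$ and is the optimality of $d$ otherwise. ∎

### C. Price Monotonicity of Optimal Demand

This subsection is not used in the proofs of the theorems.

Assumption (A) does not make demand monotone. Take $e_i=N_i=2$, $w_i=0$, $v_i=(1/8,0)$, and $J_i(z)=1-2^{-z}$. The values of $u_i$ at $k=0,1,2$ are $(3/4,\,5/8,\,1/8)$ when $p=1$ and $(63/64,\,1,\,1/8)$ when $p=3$. Demand therefore rises from $0$ to $1$. Our theorems cover such agents.

The condition that [1] uses to exclude this behavior is the following.

**Proposition 1 ([1, Proposition 2]).** *Let $J:[0,\infty)\to\mathbb R$. For $w\ge0$ and $a\in\mathbb R$, define*
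$$
F_{w,a}(p)=J(w-ap)-J(w-(a+1)p)
$$
*on $\{p\ge0:(a+1)p\le w\}$. All the functions $F_{w,a}$ are nondecreasing if and only if $J$ is concave and $zJ'_+(z)$ is nondecreasing on $(0,\infty)$.*

## IV. Problem Formulation

We recall the properties defined in [1].

**Definition 1 (NIR).** An outcome is non-myopically individually rational for $i$ if $U_i(x_i,T_i)\ge U_i(f_i,0)$. In the version with a rebate at price $p$, the right side is $U_i(f_i,p(f_i-e_i))$.

**Definition 2 (WNN).** Let $W'=\sum_j(w_j-T_j)$. An outcome satisfies weak nontrader neutrality if $w_i/W'\ge w_i/W$ for every *nontrader*, meaning every $i$ with $T_i=0$.

**Definition 3 (NPE).** Give the auctioneer the payoff $\sum_iT_i$. A feasible outcome is non-myopically Pareto efficient if no feasible outcome is weakly better for every agent and the auctioneer, and strictly better for one of them.

**Definition 4 ($\epsilon$-NIC).** A mechanism is $\epsilon$-non-myopically incentive compatible if no admissible misreport raises an agent's expected utility by more than $\epsilon$ when the others are truthful. The expectation is conditional on the agent's type and is over the other types and the mechanism's randomness.

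## V. Mechanism Design

### A. The Mechanism

A *valid report* is a schedule $D_i(\cdot)$ that names an affordable quantity at each price. It is *truthful* if it always names an optimal demand. We allow any tie-breaking and do not require monotone schedules. Admissible misreports may be any class of valid reports.

Algorithm 1 of [1] has four steps.

**1) Splitting.** Without consulting the reports, partition $I$ into subgroups $I_1,\dots,I_G$, and put $E_g=\sum_{i\in I_g}e_i$. Round the quotas $CE_g/\sum_i e_i$ up or down, by largest remainders, to integers $C_g$ with sum $C$. Each quota is at least $E_g$, so
$$
\sum_g C_g=C,\qquad C_g\ge\lfloor E_g\rfloor\ge\sum_{i\in I_g}f_i. \tag{1}
$$
We use nothing else about the split. If all endowments vanish, any division of the $C$ items satisfies (1).

**2) Price discovery.** Let $D_g=\sum_{i\in I_g}D_i$, and fix a step $\delta>0$. Clock $g$ runs through $0,\delta,2\delta,\dots$ and stops at the first price $r$ with $D_g(r)\le C_g$. It returns $p_g=r$ if $D_g(r)=C_g$, and $p_g=\max\{0,r-\delta\}$ otherwise. The common price is $p=\min_g p_g$. Write $d_i=D_i(p)$.

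**3) Allocation.** If $D_g(p)\le C_g$, each $i\in I_g$ receives $x_i=d_i$. Otherwise each $i\in I_g$ first receives $\min\{d_i,f_i\}$. The agents then fill their remaining demands, while the subgroup's items last, in a random order $\pi_g$. The orders are independent of the reports, so we may draw them in advance.

**4) Settlement.** Agent $i$ pays $T_i=p(x_i-e_i)$. Balances are afterwards rescaled by a common factor. This preserves credit shares, and utilities are evaluated before rescaling, as in [1].

### B. Theoretical Analysis

#### 1) Feasibility and market clearance

The next lemma holds for all valid reports and involves no preferences. Part (a) contains [1, Theorem 2].

**Lemma 2 (Queue).** *For any valid reports and any orders, all clocks stop and the following hold.*

*(a) The outcome is feasible, and $p>0$ implies $\sum_i x_i=C$.*

*(b) Every agent has $\min\{f_i,d_i\}\le x_i\le d_i$.*

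*(c) Suppose that agent $i$ alone changes to another valid report, the price and the orders stay the same, and $i$ receives $\hat x_i$. Then $\min\{\hat x_i,d_i\}\le x_i$.*

#### 2) Individual rationality, nontrader protection, and efficiency

**Theorem 1 (Main theorem).** *Assume (A). For any $G$, any valid reports, and any orders:*

1. *NIR holds for every truthful agent, with or without the rebate.*
2. *Weak budget balance holds: $\sum_iT_i\ge0$. If some nontrader has a positive balance, WNN holds.*
3. *If all agents are truthful, every $J_i$ is strictly increasing, and $x_i=d_i$ for all $i$, then the outcome is NPE.*

This contains [1, Theorem 3], whose efficiency statement also assumes $G=1$.

#### 3) Approximate incentive compatibility

Let $q_G$ be the supremum, over agents, their types, and their admissible misreports, of the conditional probability that the misreport changes the common price when the others are truthful.

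**Theorem 2 ([1, Theorem 4]).** *Assume (A), and suppose that $\sum_{\ell=1}^{N_i}v_i(\ell)\le\overline V<\infty$ for all agents and types. Put*
$$
M=\overline V+\max_i\{J_i(W)-J_i(0)\}.
$$
*Then the mechanism is $(Mq_G)$-NIC. The constant $M$ does not depend on $G$, so a bound $q_G\le c/G$ gives $(Mc/G)$-NIC.*

## VI. Conclusion

Under (A), the guarantees of the closed-credit auction follow from one description of rationing and one comparison of utilities. The rule that reports be monotone in price can be dropped. As in [1], efficiency is established only when all demands are met, and we make no claim that $q_G$ decreases with $G$.

## Appendix

### A. Proof of Lemma 2

Affordability gives $D_g(r)\le E_g+W/r$ for $r>0$. By (1), this is below $C_g+1$ for large $r$, so every clock stops.

In subgroup $g$, give agent $i$ the tickets $(i,1),\dots,(i,N_i)$. Line up the tickets $(i,k)$ with $k\le f_i$ first and all others after them, sorting each part by $\pi_g$ and then by $k$. This queue does not depend on the reports. Call $(i,k)$ *active* if $k\le d_i$, and serve the first $C_g$ active tickets, or all of them if there are fewer.

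By (1), every active ticket in the first part is served. The procedure is therefore exactly step 3, in both of its branches, and the served tickets of agent $i$ are $(i,1),\dots,(i,x_i)$. This gives (b) and
$$
\sum_{i\in I_g}x_i=\min\{D_g(p),C_g\}.
$$

For (a), this identity gives $\sum_i x_i\le C$, and $x_i\le d_i$ is affordable. If $p>0$, then $p$ is a grid price with $0<p\le p_g$ for every $g$. Clock $g$ either passed $p$ with $D_g(p)>C_g$ or stopped there with $D_g(p)=C_g$. Every subgroup therefore uses all its items.

For (c), let $m=\min\{\hat x_i,d_i\}$, and assume $m\ge1$. Ticket $(i,m)$ is active in both runs, with the same active tickets ahead of it. It is served after the change, so it is also served before. Hence $m\le x_i$. ∎

### B. Proof of Theorem 1

**NIR.** By Lemma 2(b), Lemma 1 applies with $(d,x)=(d_i,x_i)$ and $k=f_i$. Take $t=0$, or $t=p(f_i-e_i)$ for the version with a rebate.

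**WNN.** By Lemma 2(a),
$$
\sum_iT_i=p\Bigl(C-\sum_i e_i\Bigr)\ge0. \tag{2}
$$
The new balances $w_i-T_i$ are thus nonnegative and have total $W'\le W$. A nontrader with a positive balance ensures $W'>0$, and then $w_i/W'\ge w_i/W$.

**NPE.** Let $(\tilde x,\tilde T)$ be feasible and weakly better for everyone, including the auctioneer. Since $x_i=d_i$, Lemma 1 applies with $(k,t)=(\tilde x_i,\tilde T_i)$ whenever $\tilde T_i\ge p(\tilde x_i-e_i)$. Its strict form forces $\tilde T_i\le p(\tilde x_i-e_i)$ for every $i$. With (2), this gives
$$
\sum_iT_i\le\sum_i\tilde T_i\le\sum_i p(\tilde x_i-e_i)\le\sum_iT_i .
$$
Equality holds throughout, so the auctioneer does not gain and $\tilde T_i=p(\tilde x_i-e_i)$ for every $i$. By Lemma 1, no agent gains either. ∎

### C. Proof of Theorem 2

Run the auction with agent $i$'s truthful report and with its misreport, using the same other types and the same orders. Let $(\hat x_i,\hat T_i)$ be its outcome under the misreport.

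If the two prices agree, Lemma 2(b) and (c) let us apply Lemma 1 with $(k,t)=(\hat x_i,\hat T_i)$. The misreport gains nothing.

In every run, feasibility and (2) give $0\le w_i-T_i\le W$. The agent's utility therefore lies in $[J_i(0),\,\overline V+J_i(W)]$, and its gain is at most $M$. The prices differ with probability at most $q_G$, so the expected gain is at most $Mq_G$. ∎

### D. Proof of Proposition 1

For $p>0$, the number $F_{w,a}(p)$ is the increment of $J$ over $[x,y]=[w-(a+1)p,\;w-ap]$. Multiplying $p$ by $\lambda>1$ dilates this interval about $w$, giving $[\lambda x-s,\lambda y-s]$ with $s=(\lambda-1)w$. Every choice of $0\le x<y$, $\lambda>1$, and $0\le s\le\lambda x$ occurs: take $w=s/(\lambda-1)$, $p=y-x$, and $a=(w-y)/p$.

Since $F_{w,a}(0)=0$, all the $F_{w,a}$ are nondecreasing exactly when $J$ is nondecreasing and, for all such choices,
$$
J(y)-J(x)\le J(\lambda y-s)-J(\lambda x-s). \tag{3}
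$$

*Sufficiency.* If $J'_+$ were negative at a point, concavity would make $zJ'_+(z)$ smaller at every later point. Hence $J'_+\ge0$ on $(0,\infty)$, and the concave function $J$ is nondecreasing on $[0,\infty)$. For $x>0$,
$$
J(y)-J(x)=\int_x^yJ'_+(z)\,dz\le\int_x^y\lambda J'_+(\lambda z)\,dz=J(\lambda y)-J(\lambda x).
$$
For $x=0$, the inequality between the outer terms follows from monotonicity. By concavity, moving an interval left by $s$ cannot reduce its increment. This proves (3).

*Necessity.* We use the Bernstein–Doetsch theorem [9]: a midpoint-convex function on an open interval that is bounded above on some open subinterval is continuous and convex.

Taking $x>0$, $y=\lambda x$, and $s=0$ in (3) shows that $H(\tau)=J(\exp\tau)$ is midpoint convex. It is monotone, hence locally bounded, hence continuous and convex. Thus $J$ is continuous on $(0,\infty)$, and $zJ'_+(z)=H'_+(\ln z)$ is nondecreasing.

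Now take $s=y-x<x$ in (3) and let $\lambda\downarrow1$. We obtain $J(x+s)+J(x-s)\le2J(x)$ for $0<s<x$. By continuity, $J$ is concave on $(0,\infty)$. Since $J(0)\le J(0+)$, it is concave on $[0,\infty)$. ∎
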